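# Client Heterogeneity Can Accelerate Federated LoRA: Implicit Newton Preconditioning on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for federated low-rank adaptation (LoRA) treat client heterogeneity as an error that large factors amplify. We show that the same interaction can speed up training. We consider least-squares clients with a common Hessian and nearly isotropic gradient offsets. The adapter starts from a nearly orthogonal factor, and its rank covers the feature subspace on which the tasks depend. For any fixed number $K\ge2$ of full-batch local steps and a suitable constant stepsize, factor averaging turns the Gram matrix of one factor into a damped inverse Hessian, up to constants. The damping decreases geometrically during an initial phase, at a rate proportional to the heterogeneity. Continuing with one local step per round then reaches error $\varepsilon$ in $O(\sqrt\kappa(\log^4\kappa+\log(1/\varepsilon)))$ rounds in total. Here $\kappa$ is the condition number, and the other problem parameters are held fixed. For $K=2$, the initial phase alone ends with error $\widetilde O(T^{-2})$ when tuned to last $T\gtrsim\sqrt\kappa\log^4\kappa$ rounds. On an explicit objective, any fixed positive level of heterogeneity gives this speedup, whereas identical clients need $\Omega(\kappa)$ rounds for almost every convergent choice of constant stepsize and initial scale.

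## 1 Introduction

Federated LoRA combines FedAvg (McMahan et al., 2017) with the factorization $W=BA$ of Hu et al. (2021). Clients take several gradient steps on both factors, and the server averages each factor separately.

Anonymous (2026) analyze the full-batch version of this method. They bound factor-space heterogeneity by weight-space heterogeneity times the squared factor norm, and they observe that equivalent factorizations have different factor-space heterogeneity. Their bounds get worse as either the heterogeneity or the factor norm increases.

These bounds leave out the effect in the other direction: heterogeneity changes which factorization the algorithm holds. Since the factors precondition the gradient, the directions in which they grow matter as much as their norm. This leads to our question: *can the representation produced by heterogeneous clients make the global objective easier to minimize?*

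We answer yes for a class of least-squares problems. The clients share a Hessian, and their gradients differ by nearly isotropic offsets. The rank covers the relevant feature subspace, and the initialization is nearly orthogonal (Assumptions 3.1–3.3). The offsets cancel exactly under FedAvg on the weights, so any effect they have is due to the factorization. In this setting we prove the following.

- **The factors learn the curvature.** For each fixed $K\ge2$ and a suitable constant stepsize $\eta$, the matrix $\eta A_t^\top A_t$ stays within constant factors of $(\Sigma+L\delta_tI)^{-1}$ up to an explicit round $T$. Here $\Sigma$ is the Hessian, $L$ is the smoothness constant, and $\delta_t$ decreases geometrically (Theorem 3.6).
- **Convergence is accelerated.** For $K=2$, the error at round $T$ is $\widetilde O(T^{-2})$ (Theorem 3.7). For every fixed $K\ge2$, subsequent single-step rounds converge linearly. The total number of rounds, and of gradients per client, scales as $\sqrt\kappa$ up to logarithms (Theorem 3.8).
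- **Heterogeneity, local steps and factorization are all needed.** On one explicit objective, removing any of the three forces $\Omega(\kappa)$ gradient steps. This holds for almost every convergent choice of constant stepsize and initial scale (Theorem 4.1).

The method uses no momentum, control variates or explicit curvature estimates. To our knowledge, no earlier result shows that heterogeneity improves the condition-number exponent of constant-stepsize FedAvg.

## 2 Related Work

**Federated optimization under heterogeneity.** Standard bounds for local gradient methods increase with heterogeneity (Koloskova et al., 2020; Woodworth et al., 2020; Glasgow et al., 2022). A $\sqrt\kappa$ dependence is known from momentum (Nesterov, 1983) and, for quadratics, from Chebyshev stepsizes (Young, 1953). ProxSkip attains it in communication by using control variates and about $\sqrt\kappa$ local steps per round (Mishchenko et al., 2022). Our runs use one stepsize and a bounded number of local steps.

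**Convergence of LoRA.** Mu & Klabjan (2025) prove an $O(1/\log T)$ stationarity rate for centralized LoRA, which Wang et al. (2026) sharpen to a polynomial rate. Anonymous (2026) obtain $O(1/\log T)$ in the federated setting, and $O(T^{-2/3})$ along bounded trajectories. These results cover general smooth losses, a much wider class than ours. Peng et al. (2026) study ways in which heterogeneity harms federated LoRA.

**Implicit effects of factorization and local steps.** The closest work is Collins et al. (2022). For a two-layer linear network with isotropic features, they show that FedAvg recovers the subspace shared by diverse clients, which distributed gradient descent fails to do. We study ill-conditioned features and the time needed to minimize the global loss.

Several other ideas are relevant. Arora et al. (2018) interpret factorization as preconditioning, and Arnold et al. (2021) relate extra linear layers to learned preconditioners in meta-learning. Saunshi et al. (2020) analyze how Reptile enlarges a shared linear layer. Lim et al. (2025) use backward error analysis to show that FedAvg tends to increase client gradient variance. The recursion we find is of Newton–Schulz type. Simplified Newton iterations for matrix roots can amplify noncommuting perturbations (Higham, 2008, Chapter 6), and controlling such perturbations is the main part of our proof.

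## 3 Theoretical Analysis

Unmarked matrix norms are Frobenius norms. Constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $K$ unless stated otherwise. Proofs are in Appendix A.

### 3.1 Problem formulation and assumptions

For $W\in\mathbb R^{d_1\times d_2}$ and $0\preceq\Sigma\preceq LI$, let

$$F(W)=\tfrac12\|(W-W^*)\Sigma^{1/2}\|^2,\qquad F_i(W)=F(W)+\langle E_i,W\rangle,\qquad \sum_{i=1}^NE_i=0. \tag{1}$$

Up to additive constants, every least-squares federation whose gradient dissimilarity is bounded over all $W$ has this form, because the bound forces equal Hessians.

Let $B\in\mathbb R^{d_1\times r}$ and $A\in\mathbb R^{r\times d_2}$. In round $t$, each client starts from $(B_t,A_t)$ and repeats $K$ times the simultaneous update

$$(B,A)\leftarrow\big(B-\eta\nabla F_i(BA)A^\top,\;A-\eta B^\top\nabla F_i(BA)\big). \tag{2}$$

The server averages the resulting factors to obtain $(B_{t+1},A_{t+1})$.

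**Assumption 3.1 (Active subspace).** There is a $\Sigma$-invariant subspace $\mathcal S$ of dimension $p\le r$ that contains the rows of $W^*$, of every $E_i$, and of $A_0\Sigma$. On $\mathcal S$ we have $\Sigma\succeq\mu I$ with $\mu>0$.

Put $\kappa=L/\mu$. By decreasing $\mu$, we may assume $\kappa\ge100$. The assumption covers features of rank at most $r$. It also covers tasks that depend on $p\le r$ principal components, with $A_0$ initialized on those components.

By induction, every gradient in (2) has its rows in $\mathcal S$. The block of $A$ on $\mathcal S^\perp$ therefore never changes, and it affects neither the loss nor $B$. From now on we restrict to $\mathcal S$, so $A$ is $r\times p$, and we use a basis in which $\Sigma$ is diagonal. Define

$$Q=\frac1N\sum_iE_i^\top E_i,\qquad P=\frac1N\sum_iE_iE_i^\top .$$

The usual dissimilarity constant is $\sigma_g^2=\operatorname{tr}Q$. The next two assumptions use a tolerance $\zeta$, which is specified in (3).

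**Assumption 3.2 (Nearly isotropic offsets).** For some $q>0$, we have $\|Q/q-I_p\|\le\zeta$ and $\|P\|_{\rm op}\le q/2$.

**Assumption 3.3 (Initialization).** $B_0=0$ and $\|\eta LA_0^\top A_0-I_p\|\le\zeta$.

No two of $Q$, $\Sigma$, $A_0^\top A_0$ and $W^{*\top}W^*$ are required to commute. Set

$$b=\max\Big\{1,\ \frac{L\|W^*\|}{\sqrt q},\ \max_i\frac{\|E_i\|}{\sqrt q}\Big\},\qquad \theta=\eta^2q,\qquad \ell=\log\frac1\theta .$$

For a sufficiently small $c_0=c_0(K)>0$, define

$$\zeta=\frac{c_0}{\ell^2},\qquad \nu=\frac{c_0}{b^{12}\ell^3},\qquad\text{and require}\qquad \theta\le\min\Big\{\frac13,\ \frac{\nu}{\sqrt\kappa}\Big\}. \tag{3}$$

Finally, let

$$\beta=\binom K2,\qquad g=1+\beta\theta,\qquad \delta_t=g^{-2t},\qquad T=\max\{t:\delta_t\ge\theta/\nu\}. \tag{4}$$

For $K\ge2$ and small $c_0$, these definitions give $1/(\beta\theta)\le T\le\ell/\theta$ and $\delta_T\le g^2\theta/\nu$.

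### 3.2 Changing variables

Multiply $A$ and $B$ by $\sqrt{\eta L}$, multiply $W^*$ by $\eta L$ and $E_i$ by $\eta$, and divide $\Sigma$ by $L$. In these *normalized units* the stepsize is one and $\Sigma=\operatorname{diag}(\lambda_j)$ with $1/\kappa\le\lambda_j\le1$. With $\tau=\sqrt\theta$,

$$\|W^*\|,\ \|E_i\|\le b\tau,\qquad \|Q-\theta I\|\le\zeta\theta,\qquad \|P\|_{\rm op}\le\theta/2 .$$

If $f=\|(BA-W^*)\Sigma^{1/2}\|$ in normalized units, the original loss is $qf^2/(2\theta L)$. Lemmas use normalized units, and theorems use the original ones.

Write $M=A^\top A$ and $B=XA^\top$, starting from $X=0$. A client's local iterates then have the form $(X_kA^\top,A\Phi_k)$, where $X_0=X$, $\Phi_0=I$ and

$$X_{k+1}=X_k-G_k\Phi_k^\top,\quad \Phi_{k+1}=\Phi_k-X_k^\top G_k,\quad G_k=(X_kM\Phi_k-W^*)\Sigma+E_i. \tag{5}$$

Let $\widehat X$ and $I+Y$ be the client averages of $X_K$ and $\Phi_K$. When $I+Y$ is invertible, the next server state is

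$$M^+=(I+Y)^\top M(I+Y),\qquad X^+=\widehat X(I+Y)^{-\top},\qquad W^+=\widehat XM(I+Y). \tag{6}$$

### 3.3 Main results

Throughout this subsection, $K\ge2$ is fixed, and Assumptions 3.1–3.3 and condition (3) hold. We first identify a diagonal reference trajectory. We then show that the algorithm tracks it, and finally derive the rates.

**Step 1: The reference trajectory.** A special case shows the mechanism. If $K=2$ and $W^*=0$, the server keeps $B_t=0$, and in the original units

$$A_{t+1}=A_t\big[I+\eta^2Q(I-\eta A_t^\top A_t\Sigma)\big].$$

This is a damped Newton–Schulz iteration with fixed point $\eta A^\top A=\Sigma^{-1}$. The heterogeneity $Q$ sets its speed.

For general $K$, put $\psi(\rho)=\sum_{0\le l<k<K}\rho^{l+k}$ and define

$$m_j(0)=1,\qquad x_j=\lambda_jm_j,\qquad g_j=1+\theta\psi(1-x_j),\qquad m_j(t+1)=g_j(t)^2m_j(t).$$

Write $\bar M=\operatorname{diag}(m_j)$ and $\Omega=\operatorname{diag}(x_j)$.

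**Lemma 3.4 (Reference trajectory).** *At every round, $0<x_j\le1$ and $1\le g_j\le g$. If $\lambda_j\le\lambda_k$, then $x_j\le x_k$, $g_j\ge g_k$ and $m_j\ge m_k$. Moreover,*

$$\max\{\lambda_j,\delta_t\}\le 1/m_j(t)\le\delta_t+C\lambda_j. \tag{7}$$

**Step 2: Tracking the reference.** The diagonal entries of $\bar M$ move far apart, so we measure each entry of $M-\bar M$ against the smaller of its two scales. Define

$$\Xi_{jk}=\frac{(M-\bar M)_{jk}}{\min\{m_j,m_k\}},\qquad D=W-W^*,\qquad U=D\Omega .$$

**Lemma 3.5 (Tracking).** *There are constants $C_1,C_2\ge1$ with the following property. Let $c_1>0$ be sufficiently small, let $c_0$ be sufficiently small given $c_1$, and put $a=C_1b^3$. Then the server states satisfy, for $0\le t\le T$,*

$$\|\Xi_t\|\le\frac{c_1}{\ell},\qquad \|X_t\|\le a\tau,\qquad \|U_t\|\le C_2\tau\Big(\frac b{t+1}+a^3\ell\nu\Big). \tag{8}$$

**Theorem 3.6 (Implicit Newton preconditioning).** *For $0\le t\le T$, on $\mathcal S$,*

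$$c\,(\Sigma+L\delta_tI)^{-1}\preceq\eta A_t^\top A_t\preceq3\,(\Sigma+L\delta_tI)^{-1},\qquad \delta_t=\Big(1+\tbinom K2\eta^2q\Big)^{-2t}.$$

A gradient step in $B$ changes the weights by $-\nabla F_i(W)\,\eta A^\top A$. Up to constants, it is therefore a damped Newton step.

**Step 3: Convergence.** The first result concerns the algorithm with no change of hyperparameters during the run.

**Theorem 3.7 (Two local steps and a constant stepsize).** *If $K=2$, then*

$$F(B_TA_T)\le C\,\frac{b^{14}q}{L}\,\ell^2\theta^2\le C\,\frac{b^{14}q}{L}\cdot\frac{\log^4T}{T^2}.$$

Single-step rounds remove the remaining error while keeping the learned preconditioner.

**Theorem 3.8 (Accelerated linear convergence).** *Run $T$ rounds with $K$ local steps, and then continue with one local step per round and the same stepsize. The factors converge, and*

$$F(B_{T+n}A_{T+n})\le\frac qL\,e^{-c\alpha n},\qquad \alpha=\min\Big\{1,\frac{\nu}{\kappa\theta}\Big\}\ge\kappa^{-1/2}.$$

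*The choice $1/\theta=Cb^{12}\sqrt\kappa\log^3(b\kappa)$ satisfies the stepsize condition in (3). With this choice, error $\varepsilon\le q/L$ is reached after a total of*

$$O\Big(\sqrt\kappa\,\Big[b^{12}\log^4(b\kappa)+\log\frac q{L\varepsilon}\Big]\Big)\ \text{rounds.}$$

### 3.4 Additional discussion

**Random offsets and initialization.** Suppose the $E_i$ are obtained by centering $N$ independent $d_1\times p$ matrices with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Put $n=(N-1)d_1$ and $q=\sigma^2n/N$. An orthogonal change of client coordinates replaces the centered matrices by $N-1$ independent Gaussian matrices. Hence $\mathbb E\|Q/q-I\|^2=p(p+1)/n$.

A standard Gaussian $u\times v$ matrix has operator norm above $\sqrt u+\sqrt v+z$ with probability at most $e^{-z^2/2}$ (Davidson & Szarek, 2001). Take $z=\sqrt n/10$. If $N\ge10$ and $d_1\ge16p$, this gives $\|P\|_{\rm op}/q\le(\frac13+\frac14+\frac1{10})^2<\frac12$. Assumption 3.2 therefore holds with probability at least

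$$1-\frac{p(p+1)}{n\zeta^2}-e^{-n/200}.$$

Assumption 3.3 holds for a scaled orthogonal initialization. For i.i.d. $\mathcal N(0,1/(r\eta L))$ entries, it holds with probability at least $1-p(p+1)/(r\zeta^2)$.

**Factor norms and stepsizes.** The sufficient stability condition of Anonymous (2026) keeps $\eta L\|A\|^2$ bounded. In our runs this quantity reaches at least $c\sqrt\kappa$ when $\mu$ is an eigenvalue on $\mathcal S$. Training remains stable because the growth lies in directions of low curvature. Reducing the stepsize in proportion to the squared factor norm would cancel the enlarged step in those directions.

**Scope.** The rank constraint is inactive on $\mathcal S$, so our results concern the factor representation and not low-rank approximation. Isotropic gradient offsets place the client minimizers far apart along flat directions. The theorems do not cover offsets with $Q\propto\Sigma$ when $\Sigma$ is ill-conditioned. The parameter $b$ is at least of order $\sqrt p$, and its exponents have not been optimized. The stepsize and the round $T$ depend on $q$.

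## 4 A Separating Example

We now fix the global objective and vary only the heterogeneity. Let $d_1=4$, $d_2=3$, $r=2$ and $N=4$, and set

$$\Sigma=\operatorname{diag}(1,1/\kappa,1),\qquad W^*=e_1e_1^\top+e_2e_2^\top,\qquad B_0=0,\qquad A_0=s\,[I_2\ \ 0],$$

$$E_{1,2}=\pm\sqrt q\,(e_1e_1^\top+e_2e_2^\top),\qquad E_{3,4}=\pm\sqrt q\,(e_3e_1^\top+e_4e_2^\top).$$

A *run* uses a constant stepsize $\eta>0$, a scale $s>0$, and between $1$ and $K$ local steps in each round. It is *convergent* if its server iterates converge to a global minimizer.

**Theorem 4.1 (Separation).**

*(a) Fix any $q>0$ and $K\ge2$. For all sufficiently large $\kappa$, some convergent run reaches $F<1/(8\kappa)$ within $O(\sqrt\kappa\log^4\kappa)$ rounds, where the constant depends on $q$ and $K$. For $K=2$, it uses two local steps in every round up to that point.*

*(b) Suppose that $q=0$, or that every round has one local step. For all $(\eta,s)$ outside a Lebesgue-null set, every convergent run has $F\ge1/(8\kappa)$ during its first $\kappa/(12K)$ rounds.*

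*(c) For every $q$, the same lower bound holds for every convergent run with $A$ frozen, and for every convergent run of FedAvg on $W$ from zero.*

## 5 Conclusion

On least-squares problems with a common Hessian, nearly isotropic offsets, sufficient rank and nearly orthogonal initialization, heterogeneous local training stores an approximate inverse Hessian in the LoRA factors. This reduces the dependence on the condition number from $\kappa$ to $\sqrt\kappa$, up to logarithms. The results are asymptotic, and we report no experiments. Strongly anisotropic offsets, unequal client Hessians and an active rank constraint remain open.

## A Proofs for the Theoretical Analysis

Sections A.1–A.6 use normalized units. A matrix written $O(z)$ has Frobenius norm at most $Cz$. We repeatedly use $\ell\ge1$ and $\theta\le\nu\le c_0$.

### A.1 The reference trajectory

*Proof of Lemma 3.4.* On $[0,1]$, the function $\psi$ is increasing and $C$-Lipschitz, with $\psi(0)=0$ and $\psi(1)=\beta$. For small $\theta$, the map $x\mapsto x(1+\theta\psi(1-x))^2$ is therefore increasing on $[0,1]$ and fixes both endpoints. This gives the range and the ordering of the $x_j$. The claims about $g_j$ and $m_j$, and the lower bound in (7), follow.

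Also $g_j^{-2}\le g^{-2}+C\theta x_j$, so

$$1/m_j(t+1)\le g^{-2}/m_j(t)+C\theta\lambda_j .$$

Summing the geometric series proves the upper bound. ∎

Put $w(n)=\theta+1/n$.

**Lemma A.1 (Summation bounds).** *For $0\le s<t\le T$,*

$$x_j(s)\prod_{s<v<t}(1-x_j(v))\le\frac1{t-s},\qquad x_j(t)\prod_{s<v<t}(1-x_j(v))\lesssim w(t-s). \tag{9}$$

*The second bound also holds for $s=-1$. Moreover,*

$$\sum_{s=0}^{t-1}w(t-s)\lesssim\ell,\qquad \sum_{s=0}^{t-1}\frac{w(t-s)}{s+1}\lesssim\ell\,w(t+1). \tag{10}$$

*Proof.* We use $y(1-y)^{n-1}\le1/n$ for $y\in[0,1]$. The first bound follows because $x_j$ is nondecreasing in time. For the second, keep only the factors with $t-v\le1/\theta$. For these, $x_j(v)\ge e^{-2\beta}x_j(t)$. The sums follow from $T\le\ell/\theta$ and

$$\frac1{(t-s)(s+1)}=\frac1{t+1}\Big(\frac1{t-s}+\frac1{s+1}\Big).\qquad∎$$

### A.2 One communication round

Fix a round $t<T$. Write $\Delta=M-\bar M$, $R=I-M\Sigma$, $\bar R=I-\Omega$, and

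$$\Psi(R)=\sum_{0\le l<k<K}(R^\top)^lR^k .$$

By the definition of $\Xi$,

$$\|\bar M^{-1}\Delta\|\le\|\Xi\|,\qquad \|\bar M^{-1/2}\Delta\bar M^{-1/2}\|\le\|\Xi\|. \tag{11}$$

Suppose $\|\Xi\|\le1$. Then $\|M\|_{\rm op}\le2\nu/\theta$. Since $R-\bar R=-\Delta\bar M^{-1}\Omega$, we have $\|R\|_{\rm op}\le1+\|\Xi\|$. Telescoping gives

$$R^k=\bar R^k+O(\|\Xi\|)\,\Omega\qquad(k\le K). \tag{12}$$

We will also use $\Sigma R=R^\top\Sigma$, $\Sigma=\bar M^{-1}\Omega$ and $\bar M\succeq I$.

**Lemma A.2 (One-round expansion).** *Suppose $\|\Xi\|\le1$ and $\|X\|\le a\tau$, where $a\ge b$ and $a^2\nu\le1$. Then $\|\widehat X\|\lesssim a\tau$, $\|Y\|\lesssim a^2\theta$, and*

$$Y=\theta\Psi(R)+\theta Z,\qquad \|Z\|\lesssim\zeta+a\|U\|/\tau+a^4\nu, \tag{13}$$

$$D^+=D\bar R^K+O\big(\|\Xi\|\|U\|+a^3\tau\nu\big), \tag{14}$$

$$\begin{aligned}\widehat X={}&X\bar R^K+W^*\bar M^{-1}(I-\bar R^K)+O\big(a\tau\|\Xi\|+a^3\tau\nu\big)\Omega\\&+\widetilde PX+O\big(b^3\theta\tau+a^2\theta\|U\|+a^5\theta\tau\nu\big),\end{aligned} \tag{15}$$

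*where $\|\widetilde P\|_{\rm op}\le\frac12\beta\theta(1+\|\Xi\|)^{2K}$. The implied constants do not depend on $a$.*

*Proof.* Write the local gradient as

$$G_k=\widehat G_k+X_kM(\Phi_k-I)\Sigma,\qquad \widehat G_k=X_kM\Sigma-W^*\Sigma+E_i .$$

We have $\|M\Sigma\|_{\rm op}\le2$ and $a^2\theta\|M\|_{\rm op}\le2$. Induction over the $K$ steps of (5) therefore gives

$$\|X_k\|,\ \|G_k\|\lesssim a\tau,\qquad \|\Phi_k-I\|\lesssim a^2\theta .$$

This proves the first two bounds. Next,

$$X_{k+1}=X_k-G_k+J_k,\qquad J_k=G_k\sum_{l<k}G_l^\top X_l=O(a^3\theta\tau).$$

Consequently,

$$\widehat G_{k+1}=\widehat G_kR+\big[J_kM-X_kM(\Phi_k-I)\Sigma M\big]\Sigma,$$

and the bracket is $O(a^3\tau\nu)$. Using $\Sigma R=R^\top\Sigma$, we obtain

$$G_k=(D\Sigma+E_i)R^k+O(a^3\tau\nu)\,\Sigma. \tag{16}$$

Let $e=\|U\|+a^3\tau\nu$. Since $\|D\Sigma\|\le\|U\|$,

$$G_k=E_iR^k+O(e),\qquad X_k=X-E_i\sum_{l<k}R^l+O(e). \tag{17}$$

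Substitute (17) into $\Phi_K-I=-\sum_kX_k^\top G_k$ and average over clients. The terms $X^\top E_iR^k$ cancel, leaving

$$Y=\sum_{l<k}(R^\top)^lQR^k+O(a\tau e).$$

This proves (13).

Let $J$ be the client average of $\sum_kJ_k$. By (17),

$$J=\widetilde PX+O(b^3\theta\tau+a^2\theta e),\qquad \widetilde P=\frac1N\sum_i\sum_{l<k}E_iR^k(R^\top)^lE_i^\top .$$

For any matrix $H$, Cauchy–Schwarz gives $\|N^{-1}\sum_iE_iHE_i^\top\|_{\rm op}\le\|H\|_{\rm op}\|P\|_{\rm op}$. This bounds $\widetilde P$.

Averaging (16) yields

$$\widehat X=X-D\Sigma\sum_{k<K}R^k+O(a^3\tau\nu)\Sigma+J. \tag{18}$$

Because $D\Sigma=X(I-R)-W^*\Sigma$, the first two terms equal $XR^K+W^*\Sigma\sum_{k<K}R^k$. Applying (12) proves (15).

Finally, multiply (18) by $M$. We have $\Sigma\sum_{k<K}R^kM=I-(R^\top)^K$, and both $JM$ and $\widehat XMY$ are $O(a^3\tau\nu)$. Thus (6) gives

$$D^+=D(R^\top)^K+O(a^3\tau\nu).$$

The transpose of (12) proves (14). ∎

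### A.3 Noncommuting perturbations

An error in $Y$ can be magnified by the ratio $m_j/m_k$ when it enters $\Xi_{jk}$. The next lemma shows that an entry with large magnification is also strongly damped.

**Lemma A.3 (Entrywise damping).** *Suppose the hypotheses of Lemma A.2 hold at all rounds $s<t$, where $t\le T$. Then*

$$\|\Xi_t\|\le\|\Xi_0\|+C\sum_{s<t}\min\{w(t-s),\theta/\delta_s\}\big(\|Z_s\|+\|\Xi_s\|^2+\nu\|Z_s\|^2\big). \tag{19}$$

*Proof.* Fix $j,k$ with $\lambda_j\le\lambda_k$. Put $\rho_j=1-x_j$ and $h_n=\sum_{v=0}^{n-1}\rho_j^v\rho_k^{n-1-v}$, so that $h_0=0$ and $h_1=1$. Sums below range over $0\le l<n<K$.

The part of $\Psi(R)-\Psi(\bar R)$ that is linear in $\Delta$ is a matrix $Y_1$ with entries

$$(Y_1)_{jk}=-\omega_{jk}\Delta_{jk},\qquad \omega_{jk}=\sum\big(\lambda_jh_l\rho_k^n+\lambda_k\rho_j^lh_n\big)\ge0 .$$

The same formula with $j$ and $k$ exchanged gives $(Y_1)_{kj}$. Since $\|R-\bar R\|\le\|\Xi\|$, we have $\|Y_1\|\lesssim\|\Xi\|$ and

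$$Y':=Y/\theta-\Psi(\bar R)=Y_1+O(\|Z\|+\|\Xi\|^2).$$

Let $\Gamma=\operatorname{diag}(g_j)$ and $Y_2=Y'-Y_1+\bar M^{-1}\Delta Y'$. By (11), $\|Y_2\|\lesssim\|Z\|+\|\Xi\|^2$. Expanding (6) gives the exact identity

$$\Delta^+=\Gamma\Delta\Gamma+\theta\Gamma\bar M(Y_1+Y_2)+\theta(Y_1+Y_2)^\top\bar M\Gamma+\theta^2Y'^\top MY'.$$

The last term is $O(\theta\nu(\|\Xi\|^2+\|Z\|^2))$.

Put $\phi=\theta(1+m_j\lambda_k)$. By (7), $\theta m_j/m_k\lesssim\phi$. Dividing entry $(j,k)$ by $g_k^2m_k\ge1$ gives

$$\Xi^+_{jk}=\pi_{jk}\Xi_{jk}+\phi H_{jk},\qquad \|H\|\lesssim\|Z\|+\|\Xi\|^2+\nu\|Z\|^2,$$

where $H$ is symmetric and

$$\pi_{jk}=\frac{g_jg_k-\theta(g_jm_j\omega_{jk}+g_km_k\omega_{kj})}{g_k^2}.$$

The subtracted term is $O(\nu)$, so $\pi_{jk}\ge0$. For an upper bound, use $\rho_j\ge\rho_k$ to get

$$\psi(\rho_j)-\psi(\rho_k)=(x_k-x_j)\sum(\rho_j^lh_n+\rho_k^nh_l)\le m_k\lambda_k\sum(\rho_j^lh_n+\rho_j^nh_l).$$

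On the other hand,

$$m_j\omega_{jk}+m_k\omega_{kj}\ge m_j\lambda_k\sum\rho_j^lh_n+m_k\lambda_k\sum\rho_j^nh_l .$$

The term $(l,n)=(0,1)$ shows that $\sum\rho_j^lh_n\ge1$. Since $g_k\le g_j\le2$, it follows that

$$\pi_{jk}\le1-\frac\theta{g_k}\big[m_j\omega_{jk}+m_k\omega_{kj}-\psi(\rho_j)+\psi(\rho_k)\big]\le1-\frac\theta2(m_j-m_k)\lambda_k .$$

As $m_k\lambda_k\le1$, we conclude that

$$0\le\pi_{jk}\le\min\{1,\ 1-(\phi-2\theta)/2\}.$$

The quantity $\phi$ is nondecreasing in time, and $\phi(s)\le2\theta/\delta_s\le2\nu$. If $\phi(s)\ge4\theta$, every later multiplier is at most $1-\phi(s)/4$. Whether or not $\phi(s)\ge4\theta$, we therefore have

$$\phi(s)\prod_{s<v<t}\pi_{jk}(v)\le4\min\{w(t-s),\theta/\delta_s\}.$$

This bound is uniform in $j$ and $k$. Unrolling the recursion and applying the triangle inequality proves (19). ∎

### A.4 Proofs of Lemma 3.5 and Theorem 3.6

We choose $C_2$, $C_1$, $c_1$ and $c_0$ in this order. Within this subsection, implied constants do not depend on $C_1$, $c_1$ or $c_0$. Note that

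$$a^4\ell^3\nu=C_1^4c_0, \tag{20}$$

which can be made arbitrarily small.

The bounds (8) hold at $t=0$. Suppose they hold at all rounds $s<t$. Then Lemma A.2 applies at those rounds, and each $I+Y$ is invertible.

**The bound on $U_t$.** Unroll (14) from $D_0=-W^*$ and multiply by $\Omega_t$. By (9),

$$\|U_t\|\lesssim b\tau\,w(t+1)+\sum_{s<t}w(t-s)\Big(\frac{c_1}{\ell}\|U_s\|+a^3\tau\nu\Big).$$

Using (10), the induction hypothesis and $b\theta\le a^3\ell\nu$, we obtain

$$\|U_t\|\le C(1+c_1C_2)\,\tau\Big(\frac b{t+1}+a^3\ell\nu\Big),$$

where $C\ge1$ is independent of $C_2$. Take $C_2=2C$ and $c_1\le1/C_2$.

For the remaining two bounds, put

$$z_s=\zeta+a^4\ell\nu+\frac{ab}{s+1}.$$

By (13), $\|Z_s\|\lesssim z_s$. Also $a\|U_s\|/\tau\lesssim z_s$ and $\nu z_s\le1$.

**The bound on $\Xi_t$.** Apply (19). For $s+1\le1/\theta$ we have $\theta/\delta_s\lesssim\theta$, and for larger $s$ we have $1/(s+1)\le\theta$. The terms $ab/(s+1)$ therefore contribute $O(ab\theta\ell)$ in total. Hence

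$$\|\Xi_t\|\lesssim\ell\Big(\zeta+a^4\ell\nu+\frac{c_1^2}{\ell^2}\Big)+ab\theta\ell\lesssim\frac{C_1^4c_0+c_1^2}{\ell}.$$

This gives $\|\Xi_t\|\le c_1/\ell$ when $c_1$, and then $c_0$, is small enough.

**The bound on $X_t$.** At round $s$, (13) gives

$$(I+Y)^{-\top}=I-\theta\Psi(\bar R)+O\big(\theta(\|\Xi_s\|+z_s)\big).$$

The matrix $\beta I-\Psi(\bar R)$ equals $\Omega$ times a diagonal matrix with bounded entries. Combining this with (6) and (15),

$$X_{s+1}=(1-\beta\theta)\big[X_s\bar R_s^K+W^*\bar M_s^{-1}(I-\bar R_s^K)\big]+H_s\Omega_s+H'_s,$$

where, for small $c_1$,

$$\|H_s\|\lesssim a\tau(c_1/\ell+a^2\nu),\qquad \|H'_s\|\le a\tau\theta\big(0.6\beta+C(b^3/a+c_1+z_s)\big).$$

Unroll this recursion from $X=0$. There are three contributions.

- In each column, the coefficients of $W^*$ are nonnegative and sum to at most one, because $m_j\ge1$ and the factors $1-(1-x_j)^K$ telescope. They contribute at most $b\tau$.
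- By (9), the terms $H_s\Omega_s$ contribute at most $C\ell\max_s\|H_s\|$.
- The terms $H'_s$ have weights at most $(1-\beta\theta)^{t-s-1}$, which sum to at most $1/(\beta\theta)$.

Therefore

$$\frac{\|X_t\|}{a\tau}\le0.6+C\big(1/C_1+c_1+\zeta+a^4\ell\nu+ab\theta\ell\big)\le1$$

for large $C_1$ and small $c_1,c_0$. This closes the induction and proves Lemma 3.5.

By (11), $(1-c_1)\bar M_t\preceq M_t\preceq(1+c_1)\bar M_t$. Combining this with (7) and restoring units proves Theorem 3.6. ∎

### A.5 Proof of Theorem 3.7

We first record two consequences of (3), (4) and (7) that hold for every $K\ge2$. For $\max\{0,T-1/\theta\}\le t\le T$, we have $\delta_t\lesssim\theta/\nu\le\kappa^{-1/2}$. Hence

$$\min_jx_j(t)\gtrsim\alpha\ge\frac\theta\nu,\qquad f_t\le\|U_t\|\max_j\frac1{m_j\sqrt{\lambda_j}}\lesssim\|U_t\|. \tag{21}$$

Now let $K=2$. Since $XM=W$, the two local steps satisfy exactly

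$$G_1=G_0R-X_1W^\top G_0\Sigma,\qquad X_2M=W-(G_0+G_1)M+G_1G_0^\top W .$$

Averaging gives $\widehat XM=W^*+D(R^\top)^2+O(a^2\theta\|W\|)$. Multiplying by $I+Y$ and using (12) improves (14) to

$$D^+=D\bar R^2+O\big(\|\Xi\|\|U\|+a^2\theta(\|D\|+b\tau)\big). \tag{22}$$

Let $t_0=T-\lfloor1/\theta\rfloor\ge0$. By (21), on $[t_0,T]$ we have $x_j\ge\chi:=c\theta/\nu$, and we may take $\chi\le1/2$. Thus

$$a^2\theta\|D\|\lesssim a^2\nu\|U\|\le(c_1/\ell)\|U\|.$$

Unroll (22) from $t_0$. In each factor $(1-x_j)^2$, use one copy in (9) and bound the other by $1-\chi$. This gives

$$\|U_t\|\le(1-\chi)^{t-t_0}\|D_{t_0}\|+C\sum_{s=t_0}^{t-1}w(t-s)(1-\chi)^{t-s-1}\Big(\frac{c_1}\ell\|U_s\|+a^2b\theta\tau\Big).$$

For small $c_1$, induction and (10) yield

$$\|U_t\|\le2(1-\chi)^{t-t_0}\|D_{t_0}\|+C\ell a^2b\theta\tau .$$

Here $\|D_{t_0}\|\le2a\tau\nu/\theta+b\tau\lesssim\tau/\theta$. Also $(1-\chi)^{T-t_0}\le e^{-c/(2\nu)}\le\theta^2$ for small $c_0$. Hence $f_T\lesssim b^7\ell\theta\tau$.

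Restoring units proves the first inequality. The second follows from $1/\theta\le T\le\ell/\theta$. ∎

### A.6 Proof of Theorem 3.8

By (8), (21) and $T\ge1/(\beta\theta)$,

$$f_T\lesssim a^3\ell\nu\tau,\qquad \|B_T\|\le\|X_T\|\,\|M_T\|_{\rm op}^{1/2}\lesssim a\sqrt\nu .$$

Let $S=\Sigma^{1/2}A^\top A\Sigma^{1/2}$ and $\alpha'=\lambda_{\min}(S_T)/2$. By (11) and (21), $\alpha'\gtrsim\alpha\ge\theta/\nu$. Thus $f_T/\sqrt{\alpha'}\lesssim a^3\ell\nu^{3/2}$. In view of (20), small $c_1$ and $c_0$ ensure

$$f_T\le\min\{\tau,0.1\},\qquad \|B_T\|\le0.05,\qquad 8f_T/\sqrt{\alpha'}\le0.05,$$

$$\|A_T\Sigma^{1/2}\|_{\rm op}\le1.05,\qquad \sigma_{\min}(A_T)\ge0.9 .$$

Consider the ball of radius $0.05$ around $(B_T,A_T)$. In this ball $S\succeq S_T/2$. The self-adjoint operator $\mathcal L(H)=HS+BB^\top H\Sigma$ therefore has spectrum in $[\alpha',3/2]$.

A round with one local step is a gradient step on $F(BA)$, because the offsets cancel. Put $H=D\Sigma^{1/2}$ and $G=D\Sigma$. The squared length of this step is

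$$\gamma^2=\|GA^\top\|^2+\|B^\top G\|^2=\langle H,\mathcal LH\rangle ,$$

and

$$H^+=H-\mathcal LH+(GA^\top)(B^\top G)\Sigma^{1/2}.$$

The last term has norm at most $\gamma^2/2$. In the ball, $\|H-\mathcal LH\|^2\le f^2-\gamma^2/2$ and $\alpha'f^2\le\gamma^2\le\frac32f^2$. For $f\le0.1$ we therefore get

$$(f^+)^2\le f^2-\tfrac12\gamma^2+f\gamma^2+\tfrac14\gamma^4\le f^2-\tfrac14\gamma^2 .$$

Hence $(f^+)^2\le(1-\alpha'/4)f^2$ and $\gamma\le8(f-f^+)/\sqrt{\alpha'}$.

The step lengths sum to at most $8f_T/\sqrt{\alpha'}\le0.05$. By induction the iterates stay in the ball, and they converge. Since $f_T^2\le\theta$, restoring units gives the stated rate.

Finally, let $1/\theta=C'b^{12}\sqrt\kappa\log^3(b\kappa)$. Then $\ell\le(\log C'+16)\log(b\kappa)$, so the stepsize condition holds for large $C'$. The round count follows from $T\le\ell/\theta$. ∎

### A.7 Proof of Theorem 4.1

**(a)** Take $\mathcal S=\operatorname{span}(e_1,e_2)$ and $s=\eta^{-1/2}$. Then $Q=qI_2$ and $P=(q/2)I_4$, so Assumptions 3.1–3.3 hold. The parameter $b$ depends only on $q$. Apply Theorem 3.8 with $\varepsilon=1/(9\kappa)$.

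For $K=2$, Theorem 3.7 and (3) already give $F(B_TA_T)\lesssim q/(\kappa\ell^4)$. This is below $1/(8\kappa)$ for large $\kappa$, since $\ell\ge\frac12\log\kappa$.

**(b)** In either case the run is gradient descent on $F(BA)$, and the factors remain diagonal. Consider a diagonal entry with curvature $\lambda\in\{1,1/\kappa\}$. Let $u$ and $v$ be the corresponding entries of $A$ and $B$, multiplied by $\sqrt{\eta\lambda}$. Put $y=\eta\lambda$, $z=y-uv$ and $n=u^2+v^2$. One step gives $u^+=u+zv$ and $v^+=v+zu$. Direct expansion shows that

$$z^+=z(1-n-yz+z^2),\qquad n^++yz^+-4=(n+yz-4)(1-yz+z^2). \tag{23}$$

The region $n+yz<4$ appears in the analysis of scalar factorization by Liang & Montúfar (2025).

First take $\lambda=1$. At each step, the unscaled residual is a polynomial in $(\eta,s)$ that equals one at $\eta=0$. Outside a null set, it therefore never vanishes.

In a convergent run, the intermediate local iterates also converge, by continuity. So $z\to0$ and $n\to n_\infty$. Since $z$ is never zero, the first identity in (23) forces $n_\infty\le2$. Hence $\eta=y=\lim uv\le1$.

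It follows that $1-yz+z^2>0$ for every $z$. By the second identity, the sign of $n+yz-4$ never changes. It is negative in the limit, so it is negative initially. This gives $\eta s^2<4$.

Now take $\lambda=1/\kappa$. Then $y\le1/\kappa$, and initially $(u+v)^2<4/\kappa$. As long as $uv\le y$, both entries are nonnegative, and $u+v$ grows by a factor of at most $1+1/\kappa$ per step. During the first $\kappa/12$ steps, this gives $n\le4e^{1/6}/\kappa$. Each step then increases $uv$ by

$$z(n+zuv)\le5y/\kappa .$$

By induction, $uv\le5y/12$ throughout these steps. The corresponding entry of $W$ stays below $1/2$, so $F\ge1/(8\kappa)$. Each round contains at most $K$ steps, which proves (b).

**(c)** The local maps are affine and have the same linear part, so the offsets cancel on averaging. On $\mathcal S$, the server iterates are those of gradient descent on $W$ with stepsize $\eta'=\eta$, or $\eta'=\eta s^2$ when $A$ is frozen. Convergence of the first entry requires $\eta'<2$. After $k\le\kappa/12$ steps, the second residual is at least $(1-2/\kappa)^k\ge5/6$. Hence $F\ge1/(8\kappa)$. ∎
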